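\documentclass{article}

\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Implicit Concave Potential Maps on Tori:\\ A Sharp Lipschitz Lower Bound for One Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how regular a single optimal transport layer can be when it only has to approximate a density on a high-dimensional torus $\T^N$, starting from the Haar measure. We construct gauge-invariant targets, with interactions of bounded degree on an expander graph, that a coupling layer with bounded bi-Lipschitz constant samples exactly. For these targets, every Implicit Riemannian Concave Potential Map (IRCPM) with Wasserstein error $\varepsilon$ per coordinate has Lipschitz constant at least $cN/\varepsilon^2$, for all $\varepsilon$ between $e^{-cN}$ and a small constant. This is the worst possible behaviour, since $41N/\varepsilon^2$ suffices for every probability measure on $\T^N$. In contrast, a stack of two IRCPMs, not required to be equivariant, reaches any fixed error per coordinate on our targets with condition numbers independent of $N$. The proof shows that being close to optimal forces a transport map to solve a glassy search problem, which sampling alone does not require.
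\end{abstract}

\section{Introduction}

Our setting is the approximation of a density $p(x)\propto e^{-u(x)}$ on the flat torus $\T^N$ by a normalising flow, where $N$ is large and $u$ has a known group of symmetries. Sampling problems of this form arise in abelian gauge theories \cite{kanwar}.

Rezende and Racani\`ere \cite{rr} proposed {\it Implicit Riemannian Concave Potential Maps}, IRCPMs, for such problems. An IRCPM is specified by a scalar function $\psi$ through
\begin{align}
 h(x,y)=\half d(x,y)^2+\psi(y),\qquad \psi^c(x)=\min_y h(x,y),\qquad f(x)=\exp_x(-\nabla\psi^c(x)). \label{eq.layer}
\end{align}
By McCann's theorem \cite{mccann} these are the optimal transport maps for the quadratic cost, so one layer can in principle represent any target. To evaluate the layer, \cite[Lemma~4]{rr} bounds the gradient and the Hessian $H_\psi$ of $\psi$, which ensures that gradient descent finds the minimum in \eqref{eq.layer}. Their two-dimensional experiments led them to suggest that these bounds could be relaxed. They also found that stacks of two or three layers trained more stably than one.

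We determine how large the Lipschitz constant of a single layer may have to be as the dimension grows. Let $\mu$ be the Haar probability measure and $W$ the $2$-Wasserstein distance. The error per coordinate of a map $f$ is
\begin{align*}
 \err(f)=W(f_\#\mu,\,p)/\sqrt N .
\end{align*}
Asking for a small fixed error is a weak requirement. The model may be wrong on a small fraction of all samples, and on a small fraction of the coordinates of every sample. Even so, it can force a single layer to be badly conditioned. Our results are the following.
\begin{enumerate}
 \item We construct $U(1)$ gauge--Higgs targets of bounded degree, on expander graphs, which a dimension-free bi-Lipschitz coupling layer samples exactly. For $e^{-cN}\le\varepsilon\le\varepsilon_0$, every IRCPM with error at most $\varepsilon$ has $\Lip(f)\ge cN/\varepsilon^2$, Theorem~\ref{thm.lower}.
 \item For the same targets and error at most $\varepsilon_0$, even the {\it average} norm of the Jacobian is at least $cN$. This holds for Lipschitz IRCPMs, and also for all Lipschitz maps whose transport cost is within a prescribed factor of the optimum, Theorem~\ref{thm.lower}. Gradient descent with standard step sizes needs at least $cN$ steps to evaluate an accurate smooth layer, Corollary~\ref{cor.gd}.
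 \item The rate $N/\varepsilon^2$ is sharp in both parameters, because a smooth IRCPM attains it for every target, Theorem~\ref{thm.upper}.
 \item Two IRCPMs with local, non-invariant potentials reach any fixed KL-divergence per coordinate on our targets, with condition numbers that do not depend on $N$, Theorem~\ref{thm.two}.
\end{enumerate}
The lower bounds hold for every parametrisation of $\psi$. They rely on the expansion of the interaction graph, a point we return to in Section~\ref{sec.discussion}.

\section{Related Work}

Universality of one potential layer in a fixed dimension is proved in \cite{huang} for Euclidean space and in \cite{cohen} for compact manifolds. Neither result controls how the conditioning of the layer depends on the dimension.

{\bf Approximation theory for implicit potentials} was developed by Micheli, Cao, Monod and Bhatt \cite{micheli}, the closest work on this model. They prove that maps with finitely many outputs suffer from the curse of dimensionality. They also show that, on a fixed manifold, sufficiently smooth potentials are approximated by implicit networks of size polynomial in $1/\varepsilon$. Our lower bound applies to the implicit class itself, and concerns conditioning rather than size.

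{\bf Lipschitz bounds for transport maps} that are free of the dimension are known for the optimal map under convexity assumptions, from Caffarelli's theorem \cite{caffarelli} to recent work such as \cite{gwozdz}. Lower bounds for generative models typically come from the topology of the support or from separated modes \cite{cornish, salmona}. Such obstructions apply to all transport maps, so they cannot detect anything for our targets. We know of no earlier bound that separates approximate optimal transport layers from general flows at a fixed error per coordinate.

{\bf Overlap gap arguments} \cite{gs, cgpr} show that stable algorithms fail on random search problems whose solutions form separated clusters. Section~\ref{sec.path} uses two ideas of Huang and Sellke \cite{hs}: conditioning on the solution found for the first instance, and positive correlation along a reversible chain of instances. We apply them to whole line segments, which gives an $L^1$ bound on the Jacobian over a small set, and from it the sharp rate. Studying clusters through a planted model goes back to \cite{aco}. Our sparse map, easy to evaluate and hard to invert stably, is in the spirit of Goldreich's function \cite{goldreich}.

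{\bf Triangular maps} are limits of optimal maps for increasingly anisotropic costs \cite{cgs}. Our two-layer construction follows this idea, with the first layer supplying the anisotropy.

\section{A Gauge-Invariant Target}

\subsection{Layers and targets}\label{sec.setup}

Let $\T=\R/2\pi\Z$. For $x\in\T^N$, let $|x|$ and $|x|_1$ be the $\ell^2$ and $\ell^1$ norms of a representative in $[-\pi,\pi]^N$, so that $d(x,y)=|x-y|$. Densities are relative to the Haar probability measure, and $\|\cdot\|$ is the operator norm.

We call $f:\T^N\to\T^N$ a {\it layer} if, for some continuous $\psi$, the point $f(x)$ minimises $h(x,\cdot)$ for every $x$. This agrees with \eqref{eq.layer} wherever $\psi^c$ is differentiable. Regarding $\psi$ as a periodic function, we may equally minimise $\half|x-y|^2+\psi(y)$ over $y\in\R^N$. Hence, if $\psi\in C^2$ and $\Id+H_\psi\succeq\kappa\Id$ with $\kappa>0$, the layer is a diffeomorphism with
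\begin{align}
 f=(\mathrm{id}+\nabla\psi)^{-1},\qquad \Lip(f)\le 1/\kappa. \label{eq.inverse}
\end{align}

Write $N=n+m$ and $x=(z,w)\in\T^n\times\T^m$. A matrix $B\in\Z^{m\times n}$ is {\it $K$-sparse} if each of its rows and columns has $\ell^1$ norm at most $K$. This implies $\|B\|\le K$. For $\beta>0$ our target is $p_B\propto e^{-u}$, where
\begin{align}
 u(z,w)=-\beta\sum_{a=1}^m\cos\big(w_a-(Bz)_a\big). \label{eq.energy}
\end{align}
This is a gauge--Higgs energy on a hypergraph, with no plaquette term. It is invariant under the isometries $(z,w)\mapsto(z+g,w+Bg)$, $g\in\T^n$, and its local minima form a single orbit.

Let $\nu$ be the law on $\T$ with density $\rho(r)\propto e^{\beta\cos r}$. Then $e^{-2\beta}\le\rho\le e^{2\beta}$ and $b:=\int\cos\,d\nu\in(0,1)$. Under $p_B$ the variable $z$ is uniform, and $w-Bz$ is independent of $z$ with law $\nu^{\otimes m}$. So if $P(s)=\int_0^s\rho$, the equivariant coupling layer
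\begin{align}
 (z,w)\mapsto\big(z,\;Bz+P^{-1}(w-Bz)\big) \label{eq.coupling}
\end{align}
pushes $\mu$ exactly to $p_B$. Both it and its inverse are $(1+K)^2e^{2\beta}$-Lipschitz.

We use two standard facts about the image $p$ of a standard Gaussian under an $\ell$-Lipschitz map. They follow from Gaussian concentration \cite{ledoux} and Talagrand's inequality \cite{talagrand}. For every Lipschitz function $F$ and every probability measure $q$,
\begin{align}
 p\{|F-\E_pF|\ge s\}\le2\exp\Big(-\frac{s^2}{2\ell^2\Lip(F)^2}\Big),\qquad W(q,p)^2\le2\ell^2\,\KL(q;p). \label{eq.conc}
\end{align}
These hold for $\mu$ with $\ell=\sqrt{2\pi}$. By \eqref{eq.coupling}, they hold for $p_B$ with $\ell$ depending only on $\beta$ and $K$. We also use Hoeffding's inequality: a sum of $m$ independent variables in $[-1,1]$ exceeds its mean by $sm$ with probability at most $e^{-s^2m/2}$.

\subsection{Statement of the lower bound}

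The map \eqref{eq.coupling} leaves $z$ alone and moves $w$. For the matrices below it is much cheaper to leave $w$ almost unchanged and to search for a new $z$ such that $w-Bz$ looks like a sample of $\nu^{\otimes m}$. An optimal map has to carry out this search, and we will show that the answer cannot depend on $w$ in a stable way.

\begin{thm}\label{thm.lower}
Fix $\beta>0$ and $A\ge1$. There are constants $K,c,\varepsilon_0>0$, depending only on $\beta$ and $A$, and $K$-sparse matrices $B$ with $N$ arbitrarily large, such that the following holds for the target $p=p_B$.
\begin{enumerate}
 \item[(i)] If $e^{-cN}\le\varepsilon\le\varepsilon_0$, every layer $f$ with $\err(f)\le\varepsilon$ satisfies
 \begin{align*}
  \Lip(f)\ge cN/\varepsilon^2 .
 \end{align*}
 \item[(ii)] Let $f:\T^N\to\T^N$ be Lipschitz with $\err(f)\le\varepsilon_0$. Suppose that $f$ is a layer, or that $\int d(x,f(x))^2d\mu\le A\,W(\mu,p)^2$. Then
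 \begin{align*}
  \int\|Df\|\,d\mu\ge cN .
 \end{align*}
\end{enumerate}
\end{thm}

By \eqref{eq.inverse}, part (i) says that the strong convexity constant of the inner problem is at most $\varepsilon^2/(cN)$. By \eqref{eq.conc}, it also shows that a layer with $\KL(f_\#\mu;p)\le1$ has Lipschitz constant at least of order $N^2$. Part (ii) is sharp for layers: if $\psi^c\in C^2$, then $Df=\Id-H_{\psi^c}$ is positive semi-definite with mean $\Id$, so $\int\|Df\|\,d\mu\le\int\mathrm{tr}\,Df\,d\mu=N$.

\subsection{Choosing the interactions}

We need two properties of $B$. The vector $Bz$ should be almost uniform, so that the search problem has solutions. Also, each solution should be surrounded by a barrier that encloses few essentially different points.

\begin{lem}\label{lem.matrix}
For every integer $\alpha\ge30000$ there is an integer $k$ with the following property. Let $n$ be a multiple of $k$, let $m=\alpha n$, and set
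\begin{align*}
 V=\Big\{v\in\T^n:\sum_i\sin^2v_i\le n/k\Big\},\qquad \partial V=\Big\{v\in\T^n:\sum_i\sin^2v_i=n/k\Big\}.
\end{align*}
Then there is an $\alpha k$-sparse $B\in\Z^{m\times n}$ such that:
\begin{enumerate}
 \item[(a)] for each $\eta\in(0,1]$ there is $V_\eta\subset V$ with at most $(22/\eta)^n$ points such that every $v\in V$ has some $v'\in V_\eta$ with $|B(v-v')|_1\le\eta m$;
 \item[(b)] $\sum_a\cos(Bv)_a\le0.96\,m$ for all $v\in\partial V$;
 \item[(c)] $W(\mu,p_B)^2\le11n$ for all $\beta>0$.
\end{enumerate}
\end{lem}
\begin{proof}
The value of $k$ is fixed in the proof of (c). The other steps work for any $k$.

{\it The graph.} Let $\tau_1,\dots,\tau_k$ be independent uniform permutations of $[n]$. If $|S|=n/k$ and $|U|\le n/5$, then $\bigcup_l\tau_l^{-1}(S)\subset U$ with probability at most $(5^{-n/k})^k=5^{-n}$. There are at most $4^n$ pairs $(S,U)$, so we can fix permutations with
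\begin{align}
 \Big|\bigcup_l\tau_l^{-1}(S)\Big|>n/5\quad\text{whenever }|S|=n/k. \label{eq.expansion}
\end{align}
Index the rows by $a=(j,j')\in[n]\times[\alpha]$, put $i(a,l)=\tau_l(j)$, and define
\begin{align*}
 (Bv)_a=\sum_{l=1}^k s_{al}\,v_{i(a,l)},
\end{align*}
with independent uniform signs $s_{al}$. Each column index occurs for exactly $\alpha k$ pairs $(a,l)$, so $B$ is $\alpha k$-sparse. All remaining probabilities refer to the signs.

{\it Proof of (a).} For $e\in\{\pm1\}^m$, the coordinates of $B^\intercal e$ are independent, and each is a sum of $\alpha k$ independent signs. The usual sub-Gaussian estimate gives $\E\exp(|B^\intercal e|^2/4\alpha k)\le2^{n/2}$. Outside an event of probability $2^m2^{n/2}e^{-2m}\le2^{-m}$, we therefore have $|B^\intercal e|^2\le8\alpha km$ for all $e$. By duality,
\begin{align}
 |Bv|_1\le3m\sqrt{k/n}\;|v| \label{eq.l1}
\end{align}
for all $v\in\R^n$, and hence for all $v\in\T^n$. Since $|s|\le\frac\pi2|\sin s|$ on $[-\frac\pi2,\frac\pi2]$, the set $V$ is covered by the $2^n$ balls of radius $\frac\pi2\sqrt{n/k}$ centred at $\{0,\pi\}^n$. By a volume comparison, a $\frac\eta3\sqrt{n/k}$-separated subset of one such ball has at most $(1+3\pi/\eta)^n\le(11/\eta)^n$ points. A maximal separated subset of $V$ gives (a), by \eqref{eq.l1}. In the same way $\partial V$ contains a net of itself with the same bounds.

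{\it Proof of (b).} Fix $v\in\partial V$ and let $y_i=\sin^2v_i$. Then
\begin{align*}
 \E\sum_a\cos(Bv)_a=\sum_a\prod_l\cos v_{i(a,l)}\le\sum_a\exp\Big(-\half\sum_ly_{i(a,l)}\Big).
\end{align*}
The right side is convex on the polytope $\{y\in[0,1]^n:\sum_iy_i=n/k\}$, whose vertices are the indicators of sets of size $n/k$. By \eqref{eq.expansion} it is at most $(\frac45+\frac15e^{-1/2})m\le0.922\,m$. The rows are independent, so $\sum_a\cos(Bv)_a>0.95\,m$ with probability at most $e^{-m/3000}$. Apply this to the net of $\partial V$ with $\eta=0.01$, which does not depend on the signs. When \eqref{eq.l1} holds, this gives (b) outside an event of probability $2200^ne^{-m/3000}\le e^{-2n}$.

{\it Proof of (c).} Choose $J$ so that the Fej\'er density of degree $J$ on $\T$ has second moment at most $1/(4\alpha)$. Then choose $\delta>0$ so that, for all $m$, at most $e^{m/(16\pi\alpha)}$ vectors of $\{-J,\dots,J\}^m$ have fewer than $\delta m$ non-zero entries. Both $J$ and $\delta$ depend only on $\alpha$.

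Let $\xi\in\{-J,\dots,J\}^m$ have at least $\delta m$ non-zero entries. Let $d_i$ be the number of pairs $(a,l)$ with $i(a,l)=i$ and $\xi_a\ne0$. We have $d_i\le\alpha k$ and $\sum_id_i\ge\delta\alpha kn$, so $d_i\ge\delta\alpha k/2$ for at least $\delta n/2$ indices $i$. A sum of $d$ non-zero numbers with independent uniform signs vanishes with probability at most $d^{-1/2}$ \cite{erdos}. Different columns use different signs, so for $k\ge2/(\delta\alpha)$,
\begin{align*}
 \Prob(B^\intercal\xi=0)\le(\delta\alpha k/2)^{-\delta n/4}.
\end{align*}
Fix $k$ so that $(2J+1)^\alpha(\delta\alpha k/2)^{-\delta/4}\le1/4$. Outside an event of probability $4^{-n}$, no such $\xi$ lies in the kernel of $B^\intercal$. In that case the set $\Xi=\{\xi\in\{-J,\dots,J\}^m:B^\intercal\xi=0\}$ satisfies $\ln|\Xi|\le n/(16\pi)$. The three exceptional events have total probability less than one, and we fix signs outside all of them.

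Let $z$ be uniform, and let $r\in\T^m$ have independent Fej\'er coordinates. The density $g$ of $Bz+r$ has Fourier coefficients of modulus at most $1$, supported on $\Xi$. By Jensen and Parseval, $\int g\ln g\le\ln\int g^2\le\ln|\Xi|$. By \eqref{eq.conc}, the law of $Bz+r$ is within $W$-distance $\sqrt n/2$ of the uniform law on $\T^m$. Since $\E|r|^2\le n/4$, the law of $Bz$ is within distance $\sqrt n$ of uniform. Convolving both laws with $\nu^{\otimes m}$ shows that the $w$-marginal of $p_B$ is also within distance $\sqrt n$ of uniform. Extend an optimal coupling of the $w$-marginals to a coupling of $\mu$ and $p_B$. The $z$-coordinates add at most $\pi^2n$ to its cost, which gives (c).
\end{proof}

\section{Bounding the Derivatives of a Layer from Below}

Throughout this section we set
\begin{align}
 t=\Big(\frac b{100}\Big)^2,\qquad \eta=\frac{b(1-e^{-t/2})}{14},\qquad
 \alpha=\Big\lceil\max\Big\{30000,\ \frac4{\eta^2}\ln\frac{22}\eta,\ \frac{88A}{\eta^2}\Big\}\Big\rceil. \label{eq.params}
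\end{align}
We take $k$ and $B$ from Lemma~\ref{lem.matrix}, and put $K=\alpha k$ and $p=p_B$. We assume that $n$ is large, and in particular that $\eta^2m\ge32$. These choices give
\begin{align}
 \eta\le b/600,\qquad |V_\eta|\le e^{\eta^2m/4},\qquad W(\mu,p)^2\le\frac{\eta^2m}{8A},\qquad m\ge N/2. \label{eq.facts}
\end{align}
The letters $c,C$ denote positive constants that depend only on $\beta$ and $A$.

\subsection{Typical residuals}

If $r\sim\nu$ then $\E\cos(r-\theta)=b\cos\theta$. We measure how far a residual $r\in\T^m$ is from this behaviour by
\begin{align*}
 \Phi(r)=\max_{v\in V}\Big|\sum_a\cos\big(r_a-(Bv)_a\big)-b\sum_a\cos(Bv)_a\Big| .
\end{align*}
The function $\Phi$ is $\sqrt m$-Lipschitz. A map $\zeta:\T^N\to\T^n$ is a proposed solver for the search problem. We define its residual and its {\it failure set} by
\begin{align*}
 R(x)=w-B\zeta(x)\quad\text{for }x=(z,w),\qquad E_\zeta=\{x:\Phi(R(x))>5\eta m\}.
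\end{align*}
The next lemma shows that an accurate flow with small displacement gives a solver that rarely fails.

\begin{lem}\label{lem.solver}
Let $f:\T^N\to\T^N$ be measurable with $\err(f)\le\varepsilon$, and let $\zeta$ be its $z$-component. Then
\begin{align*}
 \mu(E_\zeta)\le C(\varepsilon^2+e^{-cN})+\mu\{x:d(x,f(x))>\eta\sqrt m\}.
\end{align*}
\end{lem}
\begin{proof}
Couple $X\sim\mu$ and $Y=(z',w')\sim p$ so that $\E\,d(f(X),Y)^2\le\varepsilon^2N$. The vector $r=w'-Bz'$ has law $\nu^{\otimes m}$. Replacing $V$ by $V_\eta$ in the definition of $\Phi$ changes it by at most $2\eta m$. Hoeffding's inequality and \eqref{eq.facts} then give
\begin{align*}
 \Prob(\Phi(r)>3\eta m)\le2|V_\eta|e^{-\eta^2m/2}\le2e^{-\eta^2m/4}.
\end{align*}
Moreover $|R(X)-r|\le d(X,f(X))+(1+K)\,d(f(X),Y)$. If $\Phi(r)\le3\eta m$ and both terms on the right are at most $\eta\sqrt m$, then $X\notin E_\zeta$. By Markov's inequality, the second term exceeds $\eta\sqrt m$ with probability at most $C\varepsilon^2$.
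\end{proof}

\subsection{Following a solution along a random path}\label{sec.path}

Move the input along a random path. As long as a continuous solver does not fail, the barrier of Lemma~\ref{lem.matrix}(b) confines it near its first answer. After a short time no solution is left in that region. The solver must therefore cross its failure set often, and if that set is small it must do so quickly.

\begin{lem}\label{lem.path}
If $\zeta:\T^N\to\T^n$ is Lipschitz and $\mu(E_\zeta)\le1/4$, then
\begin{align*}
 \int_{E_\zeta}\|D\zeta\|\,d\mu\ge\eta^2m/K .
\end{align*}
\end{lem}
\begin{proof}
Choose an even integer $M$ with $\eta^2m/8\le M\le\eta^2m/4$. Then $M\ge4$. Let $\sigma=\sqrt{t/M}$. Take $X_0\sim\mu$ and independent standard Gaussian vectors $Z_1,\dots,Z_M\in\R^N$. Let $X(s)$, $0\le s\le M$, be the piecewise linear path that starts at $X_0$ and has increments $\sigma Z_j$. Define the open set $U=\{x:\Phi(R(x))<6\eta m\}$, and let $\Omega$ be the event that the whole path lies in $U$.

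{\it Step 1: $\Omega$ is exponentially unlikely.} Put $r=R(X_0)$ and $v(s)=\zeta(X(s))-\zeta(X_0)$. Let $\Delta(s)\in\R^m$ be the $w$-component of the lifted displacement of the path. Then $R(X(s))=r+\Delta(s)-Bv(s)$. Since $0\in V$, on $\Omega$ we have
\begin{align}
 \sum_a\cos\big(r+\Delta(s)-Bv(s)\big)_a>(b-6\eta)m\quad\text{for all }s. \label{eq.good}
\end{align}
Suppose that $\Omega$ holds and $v(s)\in\partial V$. By $\Phi(r)<6\eta m$ and Lemma~\ref{lem.matrix}(b), the left side of \eqref{eq.good} is at most $(0.96\,b+6\eta)m+\sqrt m\,|\Delta(s)|$. Hence
\begin{align*}
 |\Delta(s)|>(0.04\,b-12\eta)\sqrt m\ge b\sqrt m/50=2\sqrt{tm}.
\end{align*}
The maximum of $|\Delta|$ is attained at an integer time. Doob's inequality for the submartingale $\exp(|\Delta(j)|^2/4t)$ shows that it exceeds $2\sqrt{tm}$ with probability at most $2^{m/2}e^{-m}\le e^{-m/2}$.

On the rest of $\Omega$, the continuous path $v(s)$ starts at $0$ and avoids $\partial V$, so $v(M)\in V$. By \eqref{eq.good}, some $v'\in V_\eta$ then satisfies
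\begin{align}
 \sum_a\cos\big(r+\Delta(M)-Bv'\big)_a>(b-7\eta)m. \label{eq.end}
\end{align}
Now condition on a value of $X_0$ in $U$, and fix $v'\in V_\eta$. The vector $\Delta(M)\sim\mathcal N(0,t\Id)$ is independent of $X_0$. So the sum in \eqref{eq.end} has independent terms, and its mean is
\begin{align*}
 e^{-t/2}\sum_a\cos(r-Bv')_a\le e^{-t/2}(b+6\eta)m\le(b-8\eta)m,
\end{align*}
where we used $e^{-t/2}b=b-14\eta$. Hoeffding's inequality and a union bound over $V_\eta$ give
\begin{align}
 \Prob(\Omega)\le e^{-m/2}+e^{-\eta^2m/4}\le2e^{-M}\le2^{-M}. \label{eq.survival}
\end{align}

{\it Step 2: a single segment often leaves $U$.} Define a bounded operator on $L^2(\mu)$ by
\begin{align*}
 Qg(x)=\E\big[g(x+\sigma Z_1)\,\mathbf 1\{x+s\sigma Z_1\in U\text{ for all }s\in[0,1]\}\big].
\end{align*}
The change of variables $(x,Z_1)\mapsto(x+\sigma Z_1,-Z_1)$ preserves both the joint law and the segment, so $Q$ is self-adjoint. As $M$ is even, Jensen's inequality for the spectral measure of the unit vector $1$ gives
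\begin{align*}
 \Prob(\Omega)=\langle1,Q^M1\rangle\ge\langle1,Q1\rangle^M .
\end{align*}
By \eqref{eq.survival}, the first segment stays in $U$ with probability at most $1/2$. So, with probability at least $1/4$, it starts outside $E_\zeta$ and also leaves $U$.

{\it Step 3: integration.} Let $\chi=\max\{\Phi\circ R-5\eta m,\,0\}$. This function is Lipschitz, and it attains its minimum at every point outside $E_\zeta$. Therefore
\begin{align*}
 |\nabla\chi|\le\sqrt m\,(1+K\|D\zeta\|)\,\mathbf 1_{E_\zeta}\quad\text{almost everywhere.}
\end{align*}
On the event found in Step 2, $\chi$ rises from $0$ to at least $\eta m$ along the first segment. For each $s\in[0,1]$, the point $X(s)$ is uniform and independent of $Z_1$. By the theorems of Rademacher and Fubini,
\begin{align*}
 \frac{\eta m}4\le\sigma\int_0^1\E\,|\nabla\chi(X(s))\cdot Z_1|\,ds\le\sigma\int|\nabla\chi|\,d\mu
 \le\sigma\sqrt m\,\Big(1+K\int_{E_\zeta}\|D\zeta\|\,d\mu\Big).
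\end{align*}
Finally $\sigma\sqrt m\le\sqrt{8t}/\eta\le1/(8\eta)$. The last bracket is thus at least $2\eta^2m$, and the lemma follows because $\eta^2m\ge1$.
\end{proof}

\subsection{The case of IRCPMs}

A layer is optimal for its own output law, so an accurate layer has small displacement on average. For the factor $\varepsilon^{-2}$ we need more, namely that large displacements have probability of order $\varepsilon^2$. This follows from concentration of the two potentials.

\begin{lem}\label{lem.displacement}
If $f$ is a layer with $\err(f)\le\varepsilon$, then
\begin{align*}
 \mu\{x:d(x,f(x))>\half\eta\sqrt m\}\le C(\varepsilon^2+e^{-cN}).
\end{align*}
\end{lem}
\begin{proof}
Let $\tilde\psi(y)=\max_x\,[\psi^c(x)-\half d(x,y)^2]$. Then $\tilde\psi\le\psi$, and
\begin{align}
 \psi^c(x)-\tilde\psi(y)\le\half d(x,y)^2,\quad\text{with equality when }y=f(x). \label{eq.duality}
\end{align}
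Both $\psi^c$ and $\tilde\psi$ are $\pi\sqrt N$-Lipschitz, because the diameter of $\T^N$ is $\pi\sqrt N$. Integrating \eqref{eq.duality} against an optimal coupling of $\mu$ and $p$, and using \eqref{eq.facts}, gives $\E_\mu\psi^c-\E_p\tilde\psi\le\eta^2m/16$. With $X$ and $Y$ coupled as in Lemma~\ref{lem.solver}, the equality case of \eqref{eq.duality} yields
\begin{align*}
 \half d(X,f(X))^2\le\frac{\eta^2m}{16}+|\psi^c(X)-\E_\mu\psi^c|+|\tilde\psi(Y)-\E_p\tilde\psi|+\pi\sqrt N\,d(f(X),Y).
\end{align*}
If the left side exceeds $\eta^2m/8$, then one of the last three terms exceeds $\eta^2m/48$. For each of the first two this has probability at most $2e^{-cN}$, by \eqref{eq.conc}. For the third it has probability at most $C\varepsilon^2$, by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
We may assume that $f$ is Lipschitz. Let $\zeta$ be its $z$-component, so that $\|D\zeta\|\le\|Df\|$. If $f$ is a layer with error at most $\varepsilon\le\varepsilon_0$, Lemmas~\ref{lem.solver} and~\ref{lem.displacement} give $\mu(E_\zeta)\le C(\varepsilon^2+e^{-cN})$. If instead $f$ satisfies the cost bound in (ii), then Lemma~\ref{lem.solver}, Markov's inequality and \eqref{eq.facts} give $\mu(E_\zeta)\le C(\varepsilon_0^2+e^{-cN})+1/8$.

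For $\varepsilon_0$ small and $n$ large, $\mu(E_\zeta)\le1/4$ in both cases, and Lemma~\ref{lem.path} proves (ii). For a layer it also gives
\begin{align*}
 \frac{\eta^2N}{2K}\le\Lip(f)\,\mu(E_\zeta)\le C\,\Lip(f)\,(\varepsilon^2+e^{-cN}).
\end{align*}
After decreasing $c$, this is (i).
\end{proof}

\subsection{The cost of the infimum problem}

Poor conditioning does not by itself exclude that a few steps of gradient descent give a good answer for most inputs. However, Lemma~\ref{lem.path} applies directly to the iterates. The Hessian assumption below is weaker than that of \cite[Lemma~4]{rr}, and no bound on the gradient is assumed.

\begin{cor}\label{cor.gd}
For the targets of Theorem~\ref{thm.lower}, the constants $c,\varepsilon_0$ can be chosen so that the following also holds. Let $\psi\in C^2$ satisfy $0\prec\Id+H_\psi\preceq\Lambda\Id$, and let its layer $f$ have $\err(f)\le\varepsilon_0$. Define
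\begin{align*}
 y_0(x)=x,\qquad y_{j+1}(x)=y_j(x)-s_j\nabla_yh(x,y_j(x)),
\end{align*}
with step sizes $s_j\in[0,1/\Lambda]$ that do not depend on $x$. If $\int d(y_J,f)^2d\mu\le\varepsilon_0^2N$, then $J\ge cN$.
\end{cor}
\begin{proof}
Since $H_\psi$ has mean zero, $\Lambda\ge1$, and so $s_j\le1$. Along each $i$-th coordinate circle, $\partial_i\psi$ has mean zero and derivative greater than $-1$, which gives $|\partial_i\psi|<\pi$. By induction the lifted iterates satisfy
\begin{align*}
 y_{j+1}-x=(1-s_j)(y_j-x)-s_j\nabla\psi(y_j)\in(-\pi,\pi)^N .
\end{align*}
In particular they never meet the cut locus of $x$. Differentiating in $x$ gives
\begin{align*}
 Dy_{j+1}=\big(\Id-s_j(\Id+H_\psi)\big)Dy_j+s_j\Id,
\end{align*}
and hence $\|Dy_J\|\le1+J$.

On the other hand $\err(y_J)\le2\varepsilon_0$. By Lemma~\ref{lem.displacement} and Markov's inequality, $d(x,y_J(x))>\eta\sqrt m$ has probability at most $C(\varepsilon_0^2+e^{-cN})$. For $\varepsilon_0$ small and $n$ large, Lemmas~\ref{lem.solver} and~\ref{lem.path} therefore apply to $y_J$. They give $1+J\ge\eta^2m/K$.
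\end{proof}

\section{Constructions}

\subsection{One layer for an arbitrary target}

Smoothing the optimal potential attains the rate of Theorem~\ref{thm.lower}(i). So, in the range of $\varepsilon$ covered there, no probability measure on $\T^N$ is harder for one layer than $p_B$ by more than a constant factor.

\begin{thm}\label{thm.upper}
Let $p$ be any probability measure on $\T^N$, and let $0<\varepsilon\le1$. There is a smooth $\psi$ whose layer $f$ is a smooth diffeomorphism with $\err(f)\le\varepsilon$ and $\Lip(f)\le41N/\varepsilon^2$. If $p$ is invariant under a group of translations, $\psi$ can be taken invariant too.
\end{thm}
\begin{proof}
By \cite{mccann}, the optimal map from $\mu$ to $p$ is unique almost everywhere and equals $x-\nabla\varphi(x)$, with $\varphi$ a $\half d^2$-concave function. Thus $|\nabla\varphi|\le\pi\sqrt N$, and $\half|x|^2-\varphi$ is convex on $\R^N$. Let $\varphi_\sigma(x)=\E\varphi(x+\sigma Z)$, with $Z$ a standard Gaussian vector.

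The distribution $\Id-H_\varphi$ is a positive semi-definite measure on $\T^N$ with mean $\Id$, and the wrapped Gaussian density has a positive minimum. So $\Id-H_{\varphi_\sigma}$ is uniformly positive definite. By Legendre duality, $f=\mathrm{id}-\nabla\varphi_\sigma$ is a smooth diffeomorphism, and it is the layer of the smooth periodic function
\begin{align*}
 \psi(y)=\max_{x\in\R^N}\big[\varphi_\sigma(x)-\half|x-y|^2\big].
\end{align*}
For a unit vector $e$ we have $H_{\varphi_\sigma}(x)e=\sigma^{-1}\E[\nabla\varphi(x+\sigma Z)\,(Z\cdot e)]$. Hence $\Lip(f)\le1+\pi\sqrt N/\sigma$.

The Frobenius norm of a positive semi-definite matrix is at most its trace. So for every $s>0$,
\begin{align*}
 \int\|H_{\varphi_s}\|_F\,d\mu\le\sqrt N+\int\mathrm{tr}(\Id-H_{\varphi_s})\,d\mu\le2N .
\end{align*}
For $X\sim\mu$ this gives $\E|\nabla\varphi_s(X+\sigma Z)-\nabla\varphi_s(X)|\le2\sigma N$. Letting $s\to0$ and using Jensen's inequality, we get $\int|\nabla\varphi_\sigma-\nabla\varphi|\,d\mu\le2\sigma N$. The integrand is at most $2\pi\sqrt N$, so
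\begin{align*}
 W(f_\#\mu,p)^2\le\int|\nabla\varphi_\sigma-\nabla\varphi|^2d\mu\le4\pi\sigma N^{3/2}.
\end{align*}
The choice $\sigma=\varepsilon^2/(4\pi\sqrt N)$ gives $\err(f)\le\varepsilon$ and $\Lip(f)\le1+4\pi^2N/\varepsilon^2\le41N/\varepsilon^2$.

If translation by $g$ preserves $p$, uniqueness of the optimal map shows that $\varphi(\cdot+g)-\varphi$ is constant. Its mean is zero, so $\varphi$, $\varphi_\sigma$ and $\psi$ are all invariant.
\end{proof}

\subsection{A stack of two layers}

A composition of optimal maps need not be close to optimal, and this lets it avoid the search problem. Our first layer squeezes most of the mass of each $w_a$ into a short arc. The second expands that arc in a way that depends on $(Bz)_a$. Because the arc is short, the second potential depends only weakly on $z$.

\begin{thm}\label{thm.two}
For all $\beta,K,\gamma>0$ there is $\Lambda$ with the following property. For every $K$-sparse $B$, of any size, there are smooth potentials $\psi_1,\psi_2$, each a sum over $a$ of a function of $(w_a,(Bz)_a)$, such that $\Lambda^{-1}\Id\preceq\Id+H_{\psi_i}\preceq\Lambda\Id$ and their layers satisfy
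\begin{align*}
 \KL\big((f_2\circ f_1)_\#\mu;\,p_B\big)\le\gamma N .
\end{align*}
\end{thm}
\begin{proof}
Here $C$ depends only on $\beta$ and $K$. Let $\delta>0$ be small, put $\sigma=\delta^4$, and identify $\T$ with $[-\pi,\pi]$.

{\it The second layer.} For scalars $w,\theta$ let $P(w,\theta)=-\pi+\int_{-\pi}^w\rho(s-\theta)\,ds$. For each $\theta$ this is an increasing bijection of $[-\pi,\pi]$, with slope between $e^{-2\beta}$ and $e^{2\beta}$. Take a smooth cut-off $\chi$ that equals $1$ for $|w|\le\pi-\delta$, vanishes near $\pm\pi$, and has $|\chi^{(i)}|\le C\delta^{-i}$ for $i\le2$. Then
\begin{align*}
 g(w,\theta)=\chi(w)\int_0^w(P(s,\theta)-s)\,ds
\end{align*}
is smooth on $\T^2$, with $|g_{\theta\theta}|\le C$, $|g_{w\theta}|\le C/\delta$ and $|g_{ww}|\le C/\delta^2$.

Take also a smooth even function $j$ on $\T$ with mean $1$ and $0\le j\le C/\delta$, such that $j=0$ for $|w|\le\pi-2\delta$ and $j\ge1$ for $|w|\ge\pi-\delta$. Let $J(w)=\int_0^wj$. The function $J(w)-w$ is odd and periodic, so
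\begin{align*}
 F(w,\theta)=(1-\sigma)\int_0^w(J(s)-s)\,ds+\sigma g(w,\theta)
\end{align*}
is smooth on $\T^2$. We have $w+F_w=(1-\sigma)J+\sigma(w+g_w)$, and in particular
\begin{align}
 w+F_w(w,\theta)=\sigma P(w,\theta)\quad\text{for }|w|\le\pi-2\delta. \label{eq.bulk}
\end{align}
The derivative $1+F_{ww}$ is at least $\sigma e^{-2\beta}$ for $|w|\le\pi-\delta$, and at least $1-C\delta^2\ge1/2$ elsewhere. It is everywhere at most $C/\delta$.

Set $\psi_2(z,w)=\sum_aF(w_a,(Bz)_a)$. The $ww$-block of $\Id+H_{\psi_2}$ is $G=\diag(1+F_{ww})$, and block elimination gives
\begin{align*}
 \Id+H_{\psi_2}=L^\intercal\begin{pmatrix}S&0\\0&G\end{pmatrix}L,\qquad
 L=\begin{pmatrix}\Id&0\\G^{-1}\diag(F_{w\theta})B&\Id\end{pmatrix},
\end{align*}
where
\begin{align*}
 S=\Id+B^\intercal\diag\Big(F_{\theta\theta}-\frac{F_{w\theta}^2}{1+F_{ww}}\Big)B .
\end{align*}
The bounds above give $\|S-\Id\|\le C\sigma/\delta^2=C\delta^2\le1/2$ and $\|L^{\pm1}\|\le C/\delta$. So the eigenvalues of $\Id+H_{\psi_2}$ lie between positive constants that depend only on $\beta,K,\delta$. Also $\det(\Id+H_{\psi_2})\le e^{C\delta^2n}\det G$.

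{\it The first layer.} Take a smooth odd function $\Theta$ with $\Theta(s+2\pi)=\Theta(s)+2\pi$ and $0<\Theta'\le1/\sigma$, such that
\begin{align*}
 \Theta(s)=s/\sigma\quad\text{for }|s|\le\sigma(\pi-2\delta e^{-2\beta}).
\end{align*}
It exists because the prescribed part increases by less than $2\pi$. Set $\psi_1(z,w)=\sum_a\int_0^{w_a}(\Theta(s)-s)\,ds$. The matrix $\Id+H_{\psi_1}$ is diagonal, with entries $1$ and $\Theta'(w_a)$, so its eigenvalues also have bounds independent of $N$.

{\it The divergence.} By \eqref{eq.inverse}, $q=(f_2\circ f_1)_\#\mu$ has density $\det DT$, where $T=(\mathrm{id}+\nabla\psi_1)\circ(\mathrm{id}+\nabla\psi_2)$. Writing $\theta=Bz$,
\begin{align*}
 q(z,w)\le e^{C\delta^2n}\prod_a\Theta'\big(w_a+F_w(w_a,\theta_a)\big)\,\big(1+F_{ww}(w_a,\theta_a)\big).
\end{align*}
If $|w_a|\le\pi-2\delta$, then $|P(w_a,\theta_a)|\le\pi-2\delta e^{-2\beta}$, and by \eqref{eq.bulk} the $a$-th factor equals $\rho(w_a-\theta_a)$. Otherwise it is at most $C\delta^{-5}$. Since $p_B=\prod_a\rho(w_a-\theta_a)$, we obtain
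\begin{align*}
 \ln(q/p_B)\le C\delta^2n+\ln(C\delta^{-5})\;\#\{a:|w_a|>\pi-2\delta\}.
\end{align*}
For fixed $\theta_a$, the map $w_a\mapsto\Theta(w_a+F_w(w_a,\theta_a))$ is a bijection of $\T$. It sends the arc $|w_a|\le\pi-2\delta$ onto an arc containing $\{|s|\le\pi-2\delta e^{2\beta}\}$. So $|w_a|>\pi-2\delta$ forces the corresponding coordinate of $T(z,w)$ to lie within $2\delta e^{2\beta}$ of $\pi$. Under $q$ that coordinate is uniform, so this has probability at most $C\delta$. Hence $\KL(q;p_B)\le CN\delta\ln(1/\delta)$, which is at most $\gamma N$ for small $\delta$.
\end{proof}

By \eqref{eq.conc}, this stack has error $O(\sqrt\gamma)$. In both layers, gradient descent with step $1/\Lambda$ contracts by the factor $1-\Lambda^{-2}$. The number of steps needed for a fixed accuracy per coordinate is therefore independent of $N$, in contrast with Corollary~\ref{cor.gd}.

\section{Discussion}\label{sec.discussion}

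For $e^{-cN}\le\varepsilon\le\varepsilon_0$, the worst-case Lipschitz constant that one IRCPM needs on $\T^N$ is of order $N/\varepsilon^2$. This worst case already occurs for a target with a single mode up to symmetry, interactions of bounded degree, and an explicit well-conditioned sampler. A better parametrisation of $\psi$ cannot remove the obstruction, but a second layer does. Theorem~\ref{thm.lower}(ii) also applies to flows trained with a transport penalty, in the manner of \cite{onken}, whenever they are accurate and the penalty brings their cost within the factor $A$ of the optimum.

The results are asymptotic. The degree $K$ produced by our proof is very large, and we have not tried to optimise it. The bounds concern Jacobians and gradient descent. They say nothing about the number of parameters of $\psi$ or the running time of arbitrary algorithms.

Some expansion in the interaction graph is necessary. Suppose that the variables in \eqref{eq.energy} fill a cube in $\Z^d$, with boundedly many per site and interactions of bounded range. Cut the cube into boxes of side about $\ell$, and delete the $O(N/\ell)$ terms that meet more than one box. This only resamples the corresponding $w_a$, so it costs an error $O(\ell^{-1/2})$, and it leaves a product over boxes. Applying Theorem~\ref{thm.upper} in each box and adding the potentials gives a single layer of any fixed error, with Lipschitz constant independent of $N$.

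Finally, the two layers of Theorem~\ref{thm.two} use different potentials, and neither is gauge-invariant. We do not know whether two equivariant layers, or a stack with shared parameters like the one trained in \cite{rr}, can achieve the same dimension-free bounds on these targets.

\begin{thebibliography}{HCTC21}

\bibitem[AC08]{aco} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. In {\it FOCS}, 2008.

\bibitem[Caf00]{caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. {\it Comm. Math. Phys.}, 214, 2000.

\bibitem[CAL21]{cohen} S.~Cohen, B.~Amos, and Y.~Lipman. Riemannian convex potential maps. In {\it ICML}, 2021. arXiv:2106.10272.

\bibitem[CCDD20]{cornish} R.~Cornish, A.~Caterini, G.~Deligiannidis, and A.~Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. In {\it ICML}, 2020.

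\bibitem[CGPR19]{cgpr} W.-K. Chen, D.~Gamarnik, D.~Panchenko, and M.~Rahman. Suboptimality of local algorithms for a class of max-cut problems. {\it Ann. Probab.}, 47, 2019.

\bibitem[CGS10]{cgs} G.~Carlier, A.~Galichon, and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. {\it SIAM J. Math. Anal.}, 41, 2010.

\bibitem[Erd45]{erdos} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. {\it Bull. Amer. Math. Soc.}, 51, 1945.

\bibitem[Gol00]{goldreich} O.~Goldreich. Candidate one-way functions based on expander graphs. ECCC report TR00-090, 2000.

\bibitem[GS14]{gs} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. In {\it ITCS}, 2014.

\bibitem[Gwo26]{gwozdz} M.~Gwozdz. Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906, 2026.

\bibitem[HCTC21]{huang} C.-W. Huang, R.~T.~Q. Chen, C.~Tsirigotis, and A.~Courville. Convex potential flows: universal probability distributions with optimal transport and convex optimization. In {\it ICLR}, 2021. arXiv:2012.05942.

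\bibitem[HS25]{hs} B.~Huang and M.~Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

\bibitem[Kan+20]{kanwar} G.~Kanwar et al. Equivariant flow-based sampling for lattice gauge theory. {\it Phys. Rev. Lett.}, 125, 2020.

\bibitem[Led01]{ledoux} M.~Ledoux. {\it The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[McC01]{mccann} R.~J. McCann. Polar factorization of maps on Riemannian manifolds. {\it Geom. Funct. Anal.}, 11, 2001.

\bibitem[MCMB26]{micheli} A.~Micheli, Y.~Cao, A.~Monod, and S.~Bhatt. Riemannian neural optimal transport. arXiv:2602.03566, 2026.

\bibitem[OFLR21]{onken} D.~Onken, S.~Wu Fung, X.~Li, and L.~Ruthotto. OT-Flow: fast and accurate continuous normalizing flows via optimal transport. In {\it AAAI}, 2021.

\bibitem[RR21]{rr} D.~J. Rezende and S.~Racani\`ere. Implicit Riemannian concave potential maps. arXiv:2110.01288, 2021.

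\bibitem[SBDD22]{salmona} A.~Salmona, V.~De Bortoli, J.~Delon, and A.~Desolneux. Can push-forward generative models fit multimodal distributions? In {\it NeurIPS}, 2022.

\bibitem[Tal96]{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. {\it Geom. Funct. Anal.}, 6, 1996.

\end{thebibliography}

\end{document}
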